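# A sharp lower bound for the periodic control of a first-order reaction in a long adiabatic fixed-bed reactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order reaction "$A\to$ product" is considered in an adiabatic plug flow reactor whose packing stores heat. The rate constant is assumed to have a nonvanishing first and a positive second derivative in the temperature. The only control is a bounded periodic inlet concentration with a prescribed mean. We prove that, as the residence time $\ell$ grows, the infimum of the mean outlet flux over all periods and all measurable controls is asymptotic to an explicit multiple of a weighted geometric mean of two steady-state fluxes. This value is exponentially smaller than the flux in steady operation. For large $\ell$ and periods close to the thermal lag of the bed, the square wave is the only optimal control, up to a shift. For every period, the logarithmic loss against the bound is determined up to constants by a Diophantine quantity.

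**Novelty statement.** For the model just described:

- a lower bound valid for all periods is proved, and it is asymptotically attained, including its constant factor;
- the optimal control is found exactly for long beds operated near resonance;
- periods are exhibited for which the total variation of every optimal control grows at least like $\ell^{1/3}$.

## 1 Introduction

Periodic feeding can raise the mean conversion of a nonlinear reactor, and it is natural to ask how large the gain can be. For non-isothermal stirred tanks, bang-bang extremals and their periodic trajectories are analyzed in [14, 15]. Integral constraints for scalar systems are treated in [1], and the gain of feedforward cascades is decomposed in [6].

Periodic operation of the isothermal plug flow reactor (PFR) was studied in [4]. Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [13] solved the corresponding isoperimetric problem. At a constant flow-rate, they showed that the control has no effect on a first-order reaction. For orders above one, the least mean outlet flux is a weighted *arithmetic* mean of the steady-state fluxes for the leanest and the richest feed. This value does not depend on the period, and a control with one switching attains it. They left the non-isothermal PFR as an open problem.

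Here that problem is considered for the adiabatic pseudo-homogeneous fixed bed, in which heat travels more slowly than the fluid. Transients in such beds are classical [3, 7, 12]. The use of stored heat is a basic idea of unsteady-state catalysis [5], and forced tubular reactors have been investigated numerically [9]. We are not aware of an earlier sharp bound or global optimality theorem for this model.

We assume a first-order reaction, a monotone convex rate constant, and a constant inlet temperature and flow-rate. The results show how far periodic operation can be improved, and which conclusions of [13] survive:

- in a long bed, the best flux is an explicit multiple of the weighted *geometric* mean of the same two steady-state fluxes, so that even a first-order reaction gains an exponentially large factor;
- one switching remains optimal for long beds and periods near the thermal lag;
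- at other periods the loss depends on arithmetic properties of the period, and one switching can be exponentially far from optimal.

Section 2 contains the model and the lower bound. Prescribed periods are treated in Section 3. Section 4 evaluates the constants in an example, and Section 5 lists the remaining questions.

## 2 Non-isothermal plug flow reactor model

In dimensionless variables, the concentration $C_A$ and the temperature $T$ satisfy (cf. [7])

$$
\frac{\partial C_A}{\partial t}+v\frac{\partial C_A}{\partial x}=-k(T)C_A,\qquad
\mathrm{Le}\,\frac{\partial T}{\partial t}+v\frac{\partial T}{\partial x}=\gamma k(T)C_A,\qquad (x,t)\in[0,L]\times\mathbb R, \tag{2.1}
$$

$$
C_A(0,t)=C_{A_0}(t),\qquad T(0,t)=T_0. \tag{2.2}
$$

Here $v>0$ is the flow-rate and $\gamma\neq0$ is the adiabatic temperature change per unit concentration. The constant $\mathrm{Le}>1$ is the ratio of the total heat capacity to that of the fluid. The control takes values between $a=C_{min}$ and $b=C_{max}$, where $0<a<b$. Put

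$$
\ell=L/v,\qquad \mu=\mathrm{Le}-1,\qquad K(\theta)=k(T_0+\gamma\theta).
$$

The transit times of heat and fluid differ by $\mu\ell$, which we call the *thermal lag*. Throughout the paper, $\ell\ge1$ and

$$
K\in C^2[0,b],\qquad K>0,\quad K'\ne0,\quad K''>0\quad\text{on }[0,b]. \tag{2.3}
$$

The Arrhenius law $k=k_0e^{-T_a/T}$ satisfies (2.3), for either sign of $\gamma$, when the temperatures involved lie in $(0,T_a/2)$. Values of $K$ outside $[0,b]$ will play no role, and we extend $K$ to a Lipschitz function on $\mathbb R$. A solution is a bounded measurable pair that satisfies (2.1), (2.2) integrated along the characteristics.

**Definition 2.1.** Let $\tau>0$, $\overline C\in(a,b)$ and $p=(\overline C-a)/(b-a)$. The class $\mathcal U_\tau$ consists of the measurable $\tau$-periodic functions $C_{A_0}:\mathbb R\to[a,b]$ with mean $\overline C$. The *square wave* of period $\tau$ equals $b$ on one interval of length $p\tau$ per period, and equals $a$ elsewhere.

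The square wave is the control with one switching from [13].

**Problem 2.1.** Find the minimum $J^*(\tau)$ over $\mathcal U_\tau$ of the cost

$$
J=\frac1\tau\int_0^\tau C_A(L,t)\,v\,dt .
$$

Let $j(\alpha)$ be the cost of the constant feed $C_{A_0}\equiv\alpha$, and define

$$
\Gamma=j(a)^{1-p}j(b)^p,\qquad
\sigma=\int_a^b\left[\frac{K(b)-K(\theta)}{b-\theta}-\frac{K(\theta)-K(a)}{\theta-a}\right]\frac{d\theta}{K(\theta)}>0,
$$

$$
\beta(\alpha)=\log\alpha+\int_0^\alpha\frac{K(\alpha)-K(\theta)}{(\alpha-\theta)K(\theta)}\,d\theta,\qquad
\delta=\frac{\beta(b)-\beta(a)}{K(b)-K(a)} .
$$

The letters $c,M$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $K,a,b,\overline C$. The main result of this section is as follows.

**Theorem 2.1.** *Assume (2.3) and $\mathrm{Le}>1$.*

1) *For every $\ell\ge1$, every $\tau>0$ and every control in $\mathcal U_\tau$,*
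$$
J\ \ge\ e^{\sigma-M/\sqrt\ell}\;j(a)^{1-p}j(b)^p .
$$

2) *If $\ell\ge\max\{1,2|\delta|\}$, the square wave of period $\tau=\mu(\ell-\delta)$ satisfies*
$$
J\ \le\ e^{\sigma+M/\sqrt\ell}\;j(a)^{1-p}j(b)^p .
$$

The proof uses four lemmas. Introduce

$$
s=\frac{x/v-t}{\mu},\qquad r=s+\frac xv,\qquad u(s)=C_{A_0}(-\mu s),\qquad P=\frac\tau\mu .
$$

The function $u$ is $P$-periodic, and $\langle\cdot\rangle$ will denote the mean over a period. With $T=T_0+\gamma\theta$, the problem (2.1), (2.2) becomes

$$
\partial_rC_A=\partial_s\theta=-K(\theta)C_A,\qquad C_A=u(s),\ \ \theta=0\ \text{ at } r=s. \tag{2.4}
$$

Systems of this form also describe catalyst deactivation, where their reduction to ordinary differential equations is classical [2]. We include the reduction because measurable inputs are needed. It leads to the equation

$$
\theta'(r)=K(\theta)\,\big(u(r)-\theta\big), \tag{2.5}
$$

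for which $[0,b]$ and $[a,b]$ are forward invariant. Put $z(\theta)=\int_0^\theta d\eta/K(\eta)$, so that $(z\circ\theta)'=u-\theta$. If $\theta,\tilde\theta$ solve (2.5) with inputs $u,\tilde u$, then $y=z(\theta)-z(\tilde\theta)$ satisfies

$$
y'=u-\tilde u-\widehat K y,\qquad |y|'\le|u-\tilde u|-|\theta-\tilde\theta|\quad\text{a.e.}, \tag{2.6}
$$

where $\widehat K(r)$ is a value of $K$ at a point between $\theta(r)$ and $\tilde\theta(r)$.

**Lemma 2.2.** *Let $\theta_s(r)$, $r\ge s$, solve (2.5) with $\theta_s(s)=0$. The unique solution of (2.4) is*

$$
\theta=\theta_s(r),\qquad C_A=u(s)\exp\Big(-\int_s^rK(\theta_s)\Big).
$$

*Consequently,*

$$
J=v\,\langle u\,e^{-I}\rangle,\qquad I(s)=\int_s^{s+\ell}K(\theta_s(r))\,dr, \tag{2.7}
$$

*and the minimum in Problem 2.1 is attained.*

*Proof.* The equation for $C_A$ and the boundary conditions clearly hold. For $s<s'\le r$, formula (2.6) gives

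$$
z(\theta_s(r))-z(\theta_{s'}(r))=\Big(\int_s^{s'}u+O\big((s'-s)^2\big)\Big)\exp\Big(-\int_{s'}^r\widehat K\Big).
$$

Hence $s\mapsto\theta_s(r)$ is Lipschitz, and at the Lebesgue points of $u$,

$$
\partial_s\theta_s(r)=-K(\theta_s(r))\,u(s)\exp\Big(-\int_s^rK(\theta_s)\Big). \tag{2.8}
$$

This is the equation for $\theta$. Uniqueness follows from Gronwall's inequality in $x$, applied to the supremum over $t$ of the difference of two solutions.

The admissible set is weak-$*$ sequentially compact. If $u_n\to u$ weak-$*$, the primitives converge locally uniformly. The identity $z(\theta_s(r))=\int_s^r(u-\theta_s)$ and Gronwall's inequality then show that $I_n\to I$ uniformly. Thus (2.7) is weak-$*$ sequentially continuous and has a minimizer. $\square$

By (2.6), equation (2.5) has a unique $P$-periodic solution $\phi$ with values in $[a,b]$, and

$$
\langle\phi\rangle=\overline C,\qquad |\theta_s(r)-\phi(r)|\le Me^{-c(r-s)} . \tag{2.9}
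$$

Define

$$
\overline K=(1-p)K(a)+pK(b),\qquad \overline\beta=(1-p)\beta(a)+p\beta(b),\qquad \kappa=\frac{K(b)-K(a)}{b-a}\ne0 .
$$

The gap between $K$ and its chord is $G(\theta)=\overline K+\kappa(\theta-\overline C)-K(\theta)$. By (2.3),

$$
c(\theta-a)(b-\theta)\le G(\theta)\le M(\theta-a)(b-\theta)\quad\text{on }[a,b]. \tag{2.10}
$$

Finally, set

$$
g=\langle G(\phi)\rangle,\qquad W_h(s)=\int_s^{s+h}(\phi-\overline C),\qquad \omega(h)=\langle|W_h|\rangle,
$$

$$
X(s)=\log u(s)-I(s)+\overline K\ell,\qquad Y(s)=\log u(s)+\int_s^{s+\ell}\big(K(\phi)-K(\theta_s)\big).
$$

Then $|Y|\le M$ by (2.9), and

$$
X(s)=Y(s)-\int_s^{s+\ell}\big(K(\phi)-\overline K\big)=Y(s)-\kappa W_\ell(s)+\int_s^{s+\ell}G(\phi). \tag{2.11}
$$

The term with $G$ penalizes intermediate temperatures. The term with $W_\ell$ measures how unequally different fluid elements are heated.

**Lemma 2.3.** *Every admissible control satisfies*

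$$
\log(J/\Gamma)=\log\langle e^X\rangle-\overline\beta+O(e^{-c\ell}),\qquad \log\langle e^X\rangle\ge\langle Y\rangle+\ell g, \tag{2.12}
$$

$$
\log(J/\Gamma)\ge c\,\big(\ell g+\omega(\ell)\big)-M . \tag{2.13}
$$

*Proof.* Let $\vartheta_\alpha$ solve (2.5) with $u\equiv\alpha\in[a,b]$ and $\vartheta_\alpha(0)=0$. The substitution $\theta=\vartheta_\alpha(h)$ yields

$$
\beta(\alpha)=\log\alpha+\int_0^\infty\big(K(\alpha)-K(\vartheta_\alpha(h))\big)\,dh, \tag{2.14}
$$

with an integrand of size $O(e^{-ch})$. Therefore

$$
j(\alpha)=v\exp\big(\beta(\alpha)-K(\alpha)\ell+O(e^{-c\ell})\big). \tag{2.15}
$$

Together with (2.7), this proves the first part of (2.12). The second part is Jensen's inequality, because $\langle W_\ell\rangle=0$. In particular, $\langle e^X\rangle\ge c$.

Let $X^+=\max\{X,0\}$. Jensen's inequality also gives

$$
e^{\langle X^+\rangle}\le1+\langle e^X\rangle\le M\langle e^X\rangle .
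$$

By (2.11), $\langle X^+\rangle\ge\langle(-\kappa W_\ell)^+\rangle-M=\frac12|\kappa|\,\omega(\ell)-M$. Averaging the two lower bounds for $\log\langle e^X\rangle$ proves (2.13). $\square$

The next lemma bounds the cost of passing between $a$ and $b$. Its first part adapts the Modica–Mortola argument for interfacial energies [8]. Put

$$
\Sigma(\theta)=\int_a^\theta\frac{(b-a)\,G(\eta)}{K(\eta)(\eta-a)(b-\eta)}\,d\eta .
$$

The integrand coincides with the one defining $\sigma$. Hence $\Sigma(b)=\sigma$, and $c\le\Sigma'\le M$ by (2.10). Let $\chi(s)\in\{a,b\}$ be the endpoint nearest to $\phi(s)$, with $\chi(s)=a$ in case of a tie.

**Lemma 2.4.** *Every admissible control satisfies*

$$
\langle|(\Sigma\circ\phi)'|\rangle\le2g,\qquad \langle|\phi'|\rangle\le Mg, \tag{2.16}
$$

$$
\big\langle|u(\cdot+h)-\chi|+|\phi(\cdot+h)-\chi|\big\rangle\le M(1+|h|)\,g\qquad(h\in\mathbb R), \tag{2.17}
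$$

$$
\langle|Y-\beta(\chi)|\rangle\le M\big(\sqrt g+e^{-c\ell}\big). \tag{2.18}
$$

*The set $\{\chi=b\}$ occupies a fraction $p+O(g)$ of the period. For the square wave, $Pg\le\sigma$.*

*Proof.* Let

$$
f_+(\theta)=\frac{G(\theta)}{K(\theta)(b-\theta)},\qquad f_-(\theta)=\frac{G(\theta)}{K(\theta)(\theta-a)} .
$$

These functions extend continuously to $[a,b]$, and $f_++f_-=\Sigma'$. Since $-K(\phi)(\phi-a)\le\phi'\le K(\phi)(b-\phi)$, we have

$$
G(\phi)\ge f_+(\phi)(\phi')^++f_-(\phi)(-\phi')^+=\tfrac12|(\Sigma\circ\phi)'|+\tfrac12(f_+-f_-)(\phi)\,\phi' ,
$$

with equality where $u\in\{a,b\}$. The last term has mean zero, which proves (2.16). For the square wave, $\phi$ rises and falls once per period, so $Pg=\Sigma(\max\phi)-\Sigma(\min\phi)\le\sigma$.

Next, we have

$$
|\phi-\chi|\le MG(\phi),\qquad |u-\phi|\le M|\phi'|,\qquad \langle|\phi(\cdot+h)-\phi|\rangle\le|h|\langle|\phi'|\rangle .
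$$

These estimates give (2.17). They also give $\langle\chi\rangle=\overline C+O(g)$, which is the assertion about $\{\chi=b\}$.

By (2.6),

$$
|\theta_s(s+h)-\vartheta_{\chi(s)}(h)|\le M\int_0^h|u(s+h')-\chi(s)|\,dh' .
$$

Compare the integrand of $Y(s)$ at $r=s+h$ with the integrand of (2.14) at $\alpha=\chi(s)$. The modulus of their difference is at most $Me^{-ch}$. By (2.17), its mean over $s$ is at most $M(1+h)^2g$. The mean is therefore bounded by the geometric mean $M(1+h)e^{-ch/2}\sqrt g$ of these two quantities. Integrate this over $h\in[0,\ell]$. The tail of (2.14) is $O(e^{-c\ell})$, and $\langle|\log u-\log\chi|\rangle\le Mg\le M\sqrt g$. This proves (2.18). $\square$

To describe periods near the thermal lag, define

$$
R(y)=(1-p)\,e^{y(K(a)-\overline K)}+p\,e^{y(K(b)-\overline K)} .
$$

Strict convexity of the exponential gives $R(y)\ge1$, with equality only for $y=0$.

**Lemma 2.5.** *Let $P=\ell-d>0$ with $|d|\le D$. With constants that also depend on $D$, every admissible control satisfies $|X-Pg|\le M$ and*

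$$
\log(J/\Gamma)=Pg+\log R(\delta-d)+O\big(\sqrt g+e^{-c\ell}\big). \tag{2.19}
$$

*Proof.* The integral of $K(\phi)-\overline K$ over a period equals $-Pg$. Thus (2.11) becomes

$$
X(s)-Pg=Y(s)-\int_s^{s+d}\big(K(\phi)-\overline K\big).
$$

The right-hand side is bounded. By (2.17) and (2.18), it lies within mean distance $O(\sqrt g+e^{-c\ell})$ of

$$
\beta(\chi)-d\big(K(\chi)-\overline K\big)=\overline\beta+(\delta-d)\big(K(\chi)-\overline K\big).
$$

The last equality holds for $\chi\in\{a,b\}$ by the definition of $\delta$. The exponential is Lipschitz on bounded sets, and $\chi=b$ on a fraction $p+O(g)$ of the period. Hence (2.19) follows from (2.12). $\square$

*Proof of Theorem 2.1.* For the square wave with $P=\ell-\delta\ge\ell/2$, Lemma 2.4 gives $Pg\le\sigma$ and $g\le2\sigma/\ell$. Part 2) then follows from (2.19) with $d=\delta$.

For part 1), we may assume that $J\le e^\sigma\Gamma$. Then (2.13) gives

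$$
\ell g+\omega(\ell)\le M. \tag{2.20}
$$

Lemma 2.4 implies $\langle Y\rangle=\overline\beta+O(\ell^{-1/2})$. In view of (2.12), it remains to prove that $\ell g\ge\sigma-M\ell^{-1/2}$. We do this by showing that, on a typical interval of length $\ell$, the function $\phi$ makes an almost complete round trip between $a$ and $b$.

Let $\phi^*(s)$ and $\phi_*(s)$ be the maximum and the minimum of $\phi$ on $[s,s+\ell]$. By (2.10),

$$
(b-\phi^*(s))\big(\ell(\overline C-a)+W_\ell(s)\big)=(b-\phi^*(s))\int_s^{s+\ell}(\phi-a)\le M\int_s^{s+\ell}G(\phi).
$$

Averaging and using (2.20), we obtain $\langle b-\phi^*\rangle\le M/\ell$. In the same way, $\langle\phi_*-a\rangle\le M/\ell$.

For $h>0$, the identity

$$
W_\ell(s+h)-W_\ell(s)=\int_0^h\big(\phi(s+\ell+h')-\phi(s+h')\big)\,dh'
$$

implies

$$
h\,\langle|\phi(\cdot+\ell)-\phi|\rangle\le2\omega(\ell)+h^2\langle|\phi'|\rangle .
$$

Taking $h=\sqrt\ell$ and using (2.16), (2.20), we get $\langle|\phi(\cdot+\ell)-\phi|\rangle\le M\ell^{-1/2}$.

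The length of a closed path on the real line is at least twice its range. Therefore

$$
\int_s^{s+\ell}|(\Sigma\circ\phi)'|+\big|\Sigma(\phi(s+\ell))-\Sigma(\phi(s))\big|\ge2\big(\Sigma(\phi^*(s))-\Sigma(\phi_*(s))\big).
$$

Average over $s$ and apply (2.16) together with the preceding estimates. This yields $2\ell g\ge2\sigma-M\ell^{-1/2}$, as required. $\square$

**Remark 2.1.** By Theorem 2.1 and (2.15), the ratio of $\inf_\tau J^*(\tau)$ to the steady-state cost $j(\overline C)$ has exact order $e^{-(\overline K-K(\overline C))\ell}$ as $\ell\to\infty$, where $\overline K>K(\overline C)$.

Heat storage is essential for this gain. If $\mathrm{Le}=1$, each fluid element follows the steady-state equations, so $J$ is the mean of $j(C_{A_0})$. The function $\alpha\mapsto e^{-K(\alpha)\ell}$ is convex for $\ell\ge\max K''/(K')^2$. For such $\ell$, Jensen's inequality and (2.15) give $J\ge c\,j(\overline C)$ for every control.

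## 3 Reactor model with a prescribed period

We now fix $\tau$, as in [13]. The first result solves Problem 2.1 for long beds near resonance.

**Theorem 3.1.** *Assume (2.3) and $\mathrm{Le}>1$. For every $D>0$ there is $\ell_0$ such that the following holds for $\ell\ge\ell_0$ and $\tau=\mu(\ell-d)$ with $|d|\le D$. Up to null sets, the optimal controls for Problem 2.1 are exactly the shifts of the square wave of period $\tau$. Moreover,*

$$
J^*(\tau)=\big(1+O(\ell^{-1/2})\big)\,e^\sigma R(\delta-d)\,\Gamma ,
$$

*where the implied constant also depends on $D$.*

The second result covers all periods. Let $\|y\|$ be the distance from $y$ to the nearest integer, and put

$$
\rho=\frac{\mu\ell}{\tau},\qquad
\Delta=\min\left\{\ell,\ \min_{N\in\mathbb N}\Big(N\rho+\ell\,\frac{\|N\rho\|}{N\rho}\Big)\right\}.
$$

For $N$ equally spaced pulses per period, a fluid element crosses about $N\rho$ hot zones. The second summand is the distance from $\ell$ to the nearest multiple of $P/N$.

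**Theorem 3.2.** *Assume (2.3) and $\mathrm{Le}>1$. For all $\ell\ge1$ and $\tau>0$,*

$$
c\,\Delta-M\le\log\frac{J^*(\tau)}{\Gamma}\le M(\Delta+1).
$$

Let $V\in[0,\infty]$ denote the total variation of the control over one period.

**Corollary 3.3.** *Under the same assumptions, fix $\rho>0$, take $\tau=\mu\ell/\rho$, and let $\ell\to\infty$. Constants may depend on $\rho$.*

1) *The ratio $J^*(\tau)/\Gamma$ is bounded if $\rho$ is rational, and tends to infinity otherwise.*

2) *If $\inf_N N\|N\rho\|>0$, for example if $\rho=\sqrt2$, then $\log(J^*(\tau)/\Gamma)$ has exact order $\ell^{1/3}$. Every admissible control satisfies*
$$
\log(J/\Gamma)\ge\frac{c\,\ell}{(1+V)^2}-M, \tag{3.1}
$$
*and every optimal control has $V\ge c\,\ell^{1/3}$ for large $\ell$.*

3) *For almost every $\rho$, one has $\log(J^*(\tau)/\Gamma)=\ell^{1/3+o(1)}$.*

We begin with a necessary optimality condition. In the next lemma and in the proof of Theorem 3.1, constants may depend on $D$, and $\ell$ is large.

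**Lemma 3.4.** *Let $P=\ell-d$ with $|d|\le D$, and let $u$ be optimal. Then*

$$
Pg\le\sigma+M\ell^{-1/2}. \tag{3.2}
$$

*Moreover, there are a number $\lambda$ and a $P$-periodic Lipschitz function $\Xi$, both bounded by $M$, such that almost everywhere*

$$
u=b\ \text{ where }\Xi>\lambda,\qquad u=a\ \text{ where }\Xi<\lambda, \tag{3.3}
$$

$$
\Xi'=K(\phi)\big(\Xi-K'(\phi)\big)+O(1/\ell). \tag{3.4}
$$

*Proof.* Compare $u$ with the square wave by means of (2.19). Since $g\le\max_{[a,b]}G$, this first gives $Pg\le M$. Hence $g=O(1/\ell)$, and a second application gives (3.2). By Lemma 2.5, $|X|\le M$, so $Z=\int_0^Pe^X\ge c\ell$.

Let $\tilde u$ be admissible and put $\zeta=\tilde u-u$. Linearizing $(z\circ\theta_s)'=u-\theta_s$ shows that the derivative of $\theta_s(r')$ in the direction $\zeta$ is

$$
K(\theta_s(r'))\int_s^{r'}\zeta(r)\exp\Big(-\int_r^{r'}K(\theta_s)\Big)dr .
$$

The derivative of $I(s)$ is therefore $\int_s^{s+\ell}\zeta(r)\Pi_s(r)\,dr$, where

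$$
\Pi_s(r)=\int_r^{s+\ell}(KK')(\theta_s(r'))\exp\Big(-\int_r^{r'}K(\theta_s)\Big)dr',\qquad |\Pi_s|\le\max_{[0,b]}|K'| .
$$

By Fubini's theorem and periodicity, the derivative of (2.7) is a negative multiple of $\langle\zeta\,\Xi\rangle$, where

$$
\Xi(r)=\frac1Z\left[\int_{r-\ell}^re^{X(s)}\Pi_s(r)\,ds-e^{\overline K\ell-I(r)}\right].
$$

Thus $u$ maximizes $\langle\tilde u\,\Xi\rangle$ over all admissible $\tilde u$. The bathtub principle gives (3.3) with some $\lambda\in[\min\Xi,\max\Xi]$.

By (2.8), $|\partial_s\theta_s(r)|\le Me^{-c(r-s)}$, so $I$ has Lipschitz constant at most $M$. Hence the function $e^{\overline K\ell-I}=e^X/u$ and its derivative are bounded by $M$. In particular, $|\Xi|\le M$. By (2.9),

$$
\partial_r\Pi_s=K(\theta_s)\big(\Pi_s-K'(\theta_s)\big)=K(\phi)\big(\Pi_s-K'(\phi)\big)+O\big(e^{-c(r-s)}\big).
$$

When $Z\Xi$ is differentiated, the limits of integration contribute $O(1)$. Also $\int_{r-\ell}^re^X=Z+O(1)$, because $|\ell-P|\le D$. It follows that $Z\Xi'=ZK(\phi)(\Xi-K'(\phi))+O(1)$, which is (3.4). $\square$

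*Proof of Theorem 3.1.* An optimal $u$ exists by Lemma 2.2. Consider the Lipschitz function

$$
H=K(\phi)-\lambda\phi+\max_{\alpha\in\{a,b\}}(\Xi-\lambda)(\alpha-\phi).
$$

By (3.3), the maximum equals $(\Xi-\lambda)(u-\phi)$ almost everywhere. Note also that $\Xi'=0$ almost everywhere on $\{\Xi=\lambda\}$. Thus (2.5) and (3.4) give

$$
H'=\big(K'(\phi)-\Xi\big)\phi'+\Xi'(u-\phi)=O(1/\ell). \tag{3.5}
$$

Let $S$ be the set of points at which (3.3) holds and $|u-\chi|+|\phi-\chi|\le\ell^{-1/2}$. On $S$,

$$
H=K(\chi)-\lambda\chi+O(\ell^{-1/2}). \tag{3.6}
$$

By (2.17) and (3.2), the complement of $S$ has measure $O(\sqrt\ell)$ in each period. So every point lies within distance $O(\sqrt\ell)$ of $S$. By Lemma 2.4, $\chi$ takes both of its values on $S$. Consequently, $S$ contains two points at distance $O(\sqrt\ell)$ with different values of $\chi$.

Applying (3.5) and (3.6) to these two points, we obtain $\lambda=\kappa+O(\ell^{-1/2})$. The same two formulas then give

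$$
H=\overline K-\kappa\overline C+O(\ell^{-1/2})\quad\text{everywhere.}
$$

Suppose that $\Xi(r_0)=\lambda$. Then $H=K(\phi)-\lambda\phi$ at $r_0$, so $G(\phi(r_0))=O(\ell^{-1/2})$. By (2.10), $\phi(r_0)=\alpha+O(\ell^{-1/2})$ with $\alpha\in\{a,b\}$. By (3.4) and continuity, almost everywhere in a small neighborhood of $r_0$,

$$
\Xi'=K(\alpha)\big(\kappa-K'(\alpha)\big)+O(\ell^{-1/2}).
$$

Since $K'(a)<\kappa<K'(b)$, the function $\Xi$ is strictly increasing near $r_0$ if $\alpha=a$, and strictly decreasing if $\alpha=b$.

The zeros of $\Xi-\lambda$ are therefore isolated. Thus $u$ is bang-bang, with a finite number $m\ge1$ of pulses per period. During each pulse, $\phi$ rises from $a+O(\ell^{-1/2})$ to $b+O(\ell^{-1/2})$, and it falls back before the next one. By (2.16),

$$
Pg\ge m\big(\sigma-M\ell^{-1/2}\big).
$$

For large $\ell$, inequality (3.2) forces $m=1$ and $Pg=\sigma+O(\ell^{-1/2})$. All shifts of the square wave have the same cost, and (2.19) gives its value. $\square$

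For Theorem 3.2 we use Dirichlet's approximation theorem [11]: for real $\rho$ and $Q>1$, there is an integer $N$ with $1\le N\le Q$ and $\|N\rho\|\le1/Q$.

**Lemma 3.5.** *There is $g_0>0$, depending only on $K,a,b,\overline C$, with the following property. For every admissible control with $g\le g_0$, there is an integer $N\ge1$ such that*

$$
N\le M\min\{Pg,V\},\qquad \omega(\ell)\ge c\,\ell\,\frac{\|N\rho\|}{N\rho}.
$$

*Proof.* Put $\varepsilon=\frac14\min\{\overline C-a,\,b-\overline C\}$ and $V_\phi=\int_0^P|\phi'|$. By (2.17), we can choose $g_0$ so that $\langle|\phi-\overline C|\rangle\ge2\varepsilon$. In particular, $V_\phi>0$. Let $Q=V_\phi/(2\varepsilon)$. For $0\le h\le P/Q$,

$$
\omega(h)\ge h\,\langle|\phi-\overline C|\rangle-\frac{h^2V_\phi}{2P}\ge\varepsilon h. \tag{3.7}
$$

Since $\omega(P)=0$, it follows that $Q>1$. Choose $N\le Q$ by Dirichlet's theorem.

The identities $W_P=0$ and $W_{h+h'}(s)=W_h(s)+W_{h'}(s+h)$ show that $\omega$ is even, $P$-periodic and subadditive. As $\ell=\rho P$, estimate (3.7) gives

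$$
N\omega(\ell)\ge\omega(N\ell)=\omega\big(P\|N\rho\|\big)\ge\varepsilon P\|N\rho\| .
$$

This is the required bound on $\omega(\ell)$.

It remains to estimate $V_\phi$. By (2.16), $V_\phi\le MPg$. Applying (2.6) to $\phi(\cdot+h)$ and $\phi$, and integrating over a period, we also obtain

$$
\int_0^P|\phi(\cdot+h)-\phi|\le\int_0^P|u(\cdot+h)-u|\le hV\qquad(h>0).
$$

Dividing by $h$ and letting $h\to0$ gives $V_\phi\le V$. $\square$

*Proof of Theorem 3.2.* If $g>g_0$, then $\ell g\ge g_0\Delta$. Otherwise, the integer $N$ from Lemma 3.5 satisfies $N\rho\le M\ell g$, and so $\ell g+\omega(\ell)\ge c\Delta$. In both cases, (2.13) gives the lower bound.

By (2.11), every control has $X\le M\ell$. Now take the square wave of period $\tau/N$, which belongs to $\mathcal U_\tau$. The corresponding $\phi$ has period $P/N$ and mean $\overline C$. Lemma 2.4, applied with this period, gives

$$
\int_s^{s+\ell}G(\phi)\le\sigma(N\rho+1).
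$$

Since full periods do not contribute to $W_\ell$, we also have $|W_\ell|\le(b-a)P\|N\rho\|/N$. Substituting these estimates into (2.11), (2.12) and minimizing over $N$ proves the upper bound. $\square$

*Proof of Corollary 3.3.* For rational $\rho$, choose $N$ with $N\rho\in\mathbb Z$. Conversely, suppose that $\Delta$ is bounded along a sequence $\ell\to\infty$. The minimizing integers $N$ are then bounded and satisfy $\|N\rho\|\to0$, so $\rho$ is rational. This proves 1).

Suppose next that $\|N\rho\|\ge cN^{-\nu}$ for all $N$, where $\nu\ge1$. Then $\Delta\ge c\,\ell^{1/(2+\nu)}$. Dirichlet's theorem with $Q=\ell^{1/3}$ provides an integer $N\le Q$ with $\|N\rho\|\le1/Q$, and necessarily $N\ge cQ^{1/\nu}$. Hence

$$
c\,\ell^{1/(2+\nu)}\le\Delta\le M\ell^{(2-1/\nu)/3}.
$$

By the Borel–Cantelli lemma, almost every $\rho$ satisfies the hypothesis for every $\nu>1$, with constants depending on $\nu$. This proves 3).

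The case $\nu=1$ gives the first assertion of 2). In this case, Lemma 3.5 shows that either $g>g_0$ or $\omega(\ell)\ge c\ell/N^2\ge c\ell/(1+V)^2$. Thus (2.13) implies (3.1). For an optimal control, the left-hand side of (3.1) is at most $M\ell^{1/3}$, which gives the bound on $V$. $\square$

**Remark 3.1.** For the periods in part 2), the square wave of period $\tau$ costs at least $e^{c\ell}J^*(\tau)$ when $\ell$ is large. The same is true, with a smaller $c$, of bang-bang controls with any fixed number of switchings. The reduction to one switching in [13] therefore cannot be extended to all periods in this model.

## 4 Case study

### 4.1 Comparison of control strategies

We take the concentrations $a=0.5$, $\overline C=1$, $b=1.5$ used in [13], and the exponential approximation $K(\theta)=e^\theta$ of the Arrhenius law. Then $p=1/2$ and

$$
\beta(\alpha)=\log\alpha+\sum_{n\ge1}\frac{\alpha^n}{n\cdot n!},\qquad
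\sigma=2\int_0^1\frac{\cosh y-1}{y}\,dy\approx0.521,\qquad \delta\approx1.005 .
$$

As $\ell\to\infty$, each strategy in the table has $J/v\sim Be^{-q\ell}$. The entries follow from (2.15) and Theorem 2.1.

| Strategy | Rate $q$ | Prefactor $B$ |
|---|---|---|
| Quasi-steady switching, with cost $\frac12(j(a)+j(b))$ | $e^{1/2}\approx1.649$ | $\approx0.442$ |
| Steady state | $e\approx2.718$ | $\approx3.736$ |
| Square wave of period $\mu(\ell-\delta)$ | $e\cosh\frac12\approx3.065$ | $\approx6.183$ |

No admissible periodic control improves the rate in the last row, or its prefactor at that rate. The arithmetic mean in the first row, which is optimal for isothermal reactions of order above one, is here asymptotically worse than the steady state.

### 4.2 Dependence on the period and the amplitude

In this example, $R(y)=\cosh\big(y\,e\sinh\frac12\big)$. Suppose that the **period** is set equal to the thermal lag, without the correction $\delta$. By Theorem 3.1, the outlet flux is then multiplied asymptotically by $R(\delta)\approx2.20$. The correction thus matters even though it is a vanishing fraction of the period.

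For an **amplitude** $\eta\in(0,1)$, with $a=1-\eta$ and $b=1+\eta$, the optimal rate is $e\cosh\eta$. The best ratio to the steady-state flux has exact order $\exp\big(-e(\cosh\eta-1)\ell\big)$.

By (2.7), changing $\mathrm{Le}>1$ only rescales the period. It leaves the infimum over all periods unchanged.

## 5 Conclusion and future work

For a first-order reaction in an adiabatic fixed bed satisfying (2.3), the best outlet flux achievable by periodic concentration forcing is $(1+O(\ell^{-1/2}))\,e^\sigma j(a)^{1-p}j(b)^p$ as $\ell\to\infty$. The square wave is the unique optimal control, up to a shift, for long beds near resonance. Theorem 3.2 gives the logarithmic loss for every period, up to constants.

We have not proved that the infimum over all periods is attained at finite $\ell$, and we have not identified the optimal controls away from the periods of Theorem 3.1. Other reaction orders, heat loss through the wall, axial dispersion (see [10] for such models) and a controlled flow-rate are not covered by the reduction to (2.5) and remain open.
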